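# Reaching Global Nash Equilibria in Non-convex Aggregative Games without a Potential: Distributed Annealing with a Biased Tracker

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether annealing finds global best responses when each agent descends its own non-convex cost and the game has no potential. For scalar aggregative games with strategic complements, the answer depends on how the tracker of the aggregate is initialized. With exact initialization, an agent can keep a regret of at least one, however large the population and however slow the cooling. With a small random bias, the expected largest regret of the $n$ agents, capped at one, is asymptotically $O(n^{-1/6})$. The cooling constant only has to exceed the energy barrier of a single agent, and this threshold cannot be lowered.

**Index Terms:** aggregative game, global Nash equilibrium, distributed annealing, non-convex, strategic complements.

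## I. Introduction

Aggregative games describe agents whose costs depend on their own decisions and on the population average. For convex costs, equilibria can be computed over a network by combining gradient steps with a tracker of the average [2]. For non-convex minimization, slowly vanishing Gaussian noise leads gradient methods to global minima, both centrally [3], [4] and over networks [5].

Wang, Geng, Chen and Zhao [1] combined these ideas to seek the social optimum. Their search direction, however, is the derivative of each agent's *own* cost (Remark 1). The algorithm is therefore annealed selfish play, and its drift is generally not a gradient. This raises a different question: *does the noise still lead every agent to a global best response?*

Existing guarantees of global optimality use additional structure. Examples are a nearby potential in finite games [6], monotonicity conditions in symmetric mean-field games [7], playerwise Polyak–Łojasiewicz inequalities [8], and convexification of congestion games [9]. For strategic complements, Benaïm and Faure [10] and Jiang, Sheng and Wang [11] show that noisy dynamics select stable rest points. This is a local conclusion, since an agent at such a point may sit in a poor local minimum.

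The difficulty is that the temperature vanishes while $n$ stays fixed. Arbitrarily small fluctuations of the aggregate then change escape rates by unbounded factors, so the aggregate cannot simply be replaced by its mean. The contributions are the following.

(a) For heterogeneous scalar games with strategic complements, the recursion of [1] with a randomly biased tracker reaches global $O(n^{-1/6})$-Nash equilibria (Theorem 1). To our knowledge, this is the first such guarantee for annealed gradient play with many-well costs, strong coupling and no potential.

(b) The bias cannot be omitted, however large the cooling constant (Theorem 2).

(c) The required cooling constant is the single-agent barrier, which is bounded independently of $n$. No smaller multiple of it suffices (Theorem 3).

The main tool is a comparison lemma in which a small bias dominates a perturbation of the noise for all time. It is combined with Borell's inequality [12], in the spirit of Margulis' use of isoperimetry for monotone events [13]. Averaging over a monotone parameter to avoid phase transitions is a familiar device from statistical mechanics.

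Section II states the problem and Section III the algorithm. Section IV proves the guarantee, Section V gives the counterexamples, and Section VI concludes.

## II. Preliminaries

### A. Notation and Network

For $x\in\mathbb R^n$, $n\ge2$, we write $\bar x$ for the average, $\|x\|$ for the maximum norm and $|x|$ for the Euclidean norm. Vector inequalities are componentwise. Let $\mathcal L^k$ be the Laplacian of the undirected communication graph at step $k$, and $\mathcal H^k$ the history before that step.

**Assumption 1.** The $\mathcal L^k$ are i.i.d., $\mathcal L^k$ is independent of $\mathcal H^k$, and $\lambda:=\lambda_2(\mathbb E\mathcal L^k)>0$.

### B. Problem Formulation

Agent $i$ chooses $x_i\in\mathbb R$ and pays $g_i(x_i,\bar x)$, where $g_i\in C^1(\mathbb R^2)$.

**Definition 1.** The regret of a profile is
$$r(x)=\max_i\Big\{g_i(x_i,\bar x)-\inf_{z\in\mathbb R}g_i\big(z,\bar x+\tfrac{z-x_i}{n}\big)\Big\}.$$
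The profile is a *global $\delta$-Nash equilibrium* if $r(x)\le\delta$. The regret for the shifted costs $g_i(x_i,\bar x+\theta)$ is denoted by $r_\theta$.

With $f_i=\partial_1g_i+\frac1n\partial_2g_i$, the gain of agent $i$ from deviating to $z$ is
$$\int_z^{x_i}f_i\big(u,\bar x+\tfrac{u-x_i}{n}\big)\,du.\tag{1}$$

**Assumption 2.** There are $0<\ell\le1\le L$ such that, for all $i$, $x\ge x'$ and $y\ge y'$:

(a) $\ell(y-y')\le f_i(x,y')-f_i(x,y)\le L(y-y')$;

(b) $f_i(\cdot,y)$ is $L$-Lipschitz and $f_i(x,y)-f_i(x',y)\ge\ell(x-x')-L$;

(c) $\operatorname{sgn}(x)f_i(x,x)\ge\ell|x|-L$.

Part (a) is strategic complementarity. Parts (b) and (c) give regularity and confinement, and allow arbitrarily many local minima.

**Example 1.** The vehicle costs $b_i(x_i)+\lambda_i(x_i-\bar x)^2$ of [1] satisfy Assumption 2 once the penalty $\operatorname{dist}(x_i,[0,24])^2$ is added. The constants are uniform in $n$ if the parameters are bounded and the $\lambda_i$ stay away from zero. The joint drift is a gradient only if all $\lambda_i$ coincide.

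Let $V_i(\cdot,y)$ be the primitive of $f_i(\cdot,y)$ with minimum zero. Define the *single-agent barrier*
$$H=\max_i\ \sup_y\ \sup_{x\le w\le z}\big[V_i(w,y)-\max\{V_i(x,y),V_i(z,y)\}\big].$$
For fixed $i$ and $y$, the inner supremum is the classical critical depth [4]. If $V_i(w,y)>V_i(z,y)$, then $f_i(u,y)<0$ for some $u>w$. Part (b) then gives $f_i(u',y)\le L-\ell(u-u')$ for $u'\le u$. Hence $H\le L^2/(2\ell)$.

Put $R=4L/\ell$ and $\rho_\theta(x)=\max_iV_i(x_i,\bar x+\theta)$. By (a) and (c), $f_i(u,y)>0$ for $u>\max\{y,L/\ell\}$, and symmetrically on the left. So the minimizers of $V_i(\cdot,y)$ lie in $[-2R,2R]$ when $|y|\le2R$, and $V_i$ is $C$-Lipschitz on $[-2R,2R]^2$ with $C=C(\ell,L)$. For $\|x\|\le R+1$ and $|\theta|\le1$, the best deviations also lie in $[-2R,2R]$, and (1) gives
$$r_\theta(x)\le\rho_\theta(x)+C/n,\qquad r(x)\le\rho_\theta(x)+C(|\theta|+1/n).\tag{2}$$

## III. Algorithm Design

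**Algorithm 1.** Set $x^{k_0}=x^0$ and $v^{k_0}=x^0+(n\theta,0,\dots,0)$. For $k\ge k_0$, iterate
$$\begin{aligned}
s^k&=(I-\beta_k\mathcal L^k)v^k,\\
x_i^{k+1}&=x_i^k-\alpha_k\big[f_i(x_i^k,s_i^k)+\varsigma_i^k\big]+\gamma_k\iota_i^k,\\
v^{k+1}&=s^k+x^{k+1}-x^k,
\end{aligned}$$
with
$$\alpha_k=\frac{c_\alpha}{k},\qquad\beta_k=\frac{c_\beta}{k^{\tau_\beta}},\qquad\gamma_k=\frac{c_\gamma}{\sqrt{k\log\log k}},\qquad0<\tau_\beta<\tfrac12 .$$

The vector $\iota^k$ is standard Gaussian and independent of $\mathcal H^k$, which includes $\theta$. Given $\mathcal H^k$, the error $\varsigma^k$ has mean zero and uniformly bounded second moment. We call $c=c_\gamma^2/(2c_\alpha)$ the *cooling constant*.

The recursion and step sizes are those of [1]. The new element is the *bias* $\theta$, which agent 1 draws once. It is conserved: $\bar s^k=\bar v^k=\bar x^k+\theta$.

**Remark 1.** In [1, Example 1], both $f_i$ vanish at the Nash equilibrium $(3/4,7/4)$ and equal $-5/3$ at the social optimum $(1/3,4/3)$. The social optimum is thus not a rest point. We do not use the convergence claims of [1].

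Let $t_{k_0}=c_\alpha\log k_0$ and $t_{k+1}=t_k+\alpha_k$, and set $\epsilon(t)=c/\log\log k$ on $[t_k,t_{k+1})$. Then $\epsilon$ is nonincreasing and $\epsilon(t)\log t\to c$. Inserting independent Brownian bridges, we obtain a Brownian motion $W$, independent of $\theta$, such that $M=\int\sqrt{2\epsilon}\,dW$ satisfies $M(t_{k+1})-M(t_k)=\gamma_k\iota^k$.

For a continuous path $N$, a *$(\theta,N)$-solution* is a solution, in integral form, of
$$dX_i=-f_i(X_i,\bar X+\theta)\,dt+dN_i,\qquad i=1,\dots,n.$$
Let $X^\theta$ be the $(\theta,M)$-solution starting from $x^0$. We call $S^\theta=\bar X^\theta+\theta$ its *signal*.

## IV. Main Results

We first compare trajectories with different biases, then show that the signal concentrates, and finally bound the regret. Assumptions 1 and 2 hold throughout.

### A. Comparison of Trajectories

Put $A=5L^2/\ell^2$.

**Lemma 1.** Let $0<\omega\le1$. Let $X$ be a $(\theta,N+P)$-solution and $Y$ a $(\theta+\omega,N)$-solution, with $X\le Y$ initially. Define
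$$e_i=\sup_{s\le t}\big[P_i(t)-P_i(s)-\tfrac{\ell\omega}{4}(t-s)\big].$$
If $\bar e<\omega^2/(2A)$, then at all times $X_i-Y_i\le Ae_i/\omega$ and $\bar X-\bar Y<\omega/2$.

*Proof.* Let $\Delta=X-Y$, and consider times up to the first one at which $\bar\Delta=\omega/2$. With $y=\bar Y+\theta+\omega$, Assumption 2(a) bounds the derivative of $\Delta_i-P_i$ by
$$f_i(Y_i,y)-f_i(X_i,y)-\ell\omega/2 .$$
By (b), this is at most $-\ell\omega/4$ whenever $\Delta_i\in[0,p]\cup[L/\ell,\infty)$, where $p=\ell\omega/(4L)$. So $\Delta_i$ can rise by at most $e_i$ while it stays in either interval.

If $e_i<p$, it follows that $\Delta_i\le e_i$. If $e_i\ge p$, then $\Delta_i\le L/\ell+e_i\le Ae_i/\omega$. Hence $\bar\Delta\le A\bar e/\omega<\omega/2$, and the level $\omega/2$ is never reached. ∎

Taking $P=0$ shows that $X^\theta$ is nondecreasing in $\theta$. We also use the following consequence, for $0<\eta\le1$. Suppose that $\|P(t)-P(s)\|\le\eta^2/(3A)$ whenever $|t-s|\le1$. Then, with $\omega=\eta$, we have $e_i\le\eta^2/(3A)$ for both $P$ and $-P$. So if $Y^\pm$ are $(\theta\pm\eta,N)$-solutions with $Y^-\le X\le Y^+$ initially,
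$$Y^--\eta\mathbf 1\le X\le Y^++\eta\mathbf 1\quad\text{at all times.}\tag{3}$$

**Lemma 2.** Start $(\theta,M)$-solutions, $|\theta|\le2$, at time $t_*$ in a fixed bounded set. Let $Q(t)$ be the supremum of their maximum norms. Uniformly in $k_0$ and the starting points:

(i) each moment of $Q(t)$ is bounded in $t$ and $t_*$;

(ii) $\mathbb P(Q(t)>R)\to0$ as $t-t_*\to\infty$;

(iii) for some constant $K$, $\mathbb P(\sup_tQ(t)>K)\to0$ as $t_*\to\infty$.

*Proof.* Let $dG=-\ell G\,dt+dM$ with $G(t_*)=0$, and put $U=X-G$. If $U_i=\|U\|>0$, then $f_i(U_i,\bar U)\ge f_i(U_i,U_i)\ge\ell\|U\|-L$. The case $U_i=-\|U\|$ is symmetric. By the Lipschitz bounds, almost everywhere
$$\tfrac{d}{dt}\|U\|\le-\ell\|U\|+3L+3L\|G\|.$$
Integrate this inequality and note that $3L/\ell<R$. The Gaussian vector $G(t)$ has variance tending to zero, which gives (i) and (ii). Estimate (7) of the Appendix, with $b$ large, gives (iii). ∎

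**Lemma 3.** Fix $\eta\in(0,1]$. With probability tending to one as $k_0\to\infty$, uniformly in $|\theta|\le1$,
$$X^{\theta-\eta}(t_k)-\eta\mathbf 1\le x^k\le X^{\theta+\eta}(t_k)+\eta\mathbf 1\quad\text{for all }k\ge k_0 .$$

*Proof.* Constants $K$ here do not depend on $k$, $k_0$ or $\theta$. On $[t_k,t_{k+1}]$, interpolate by
$$x_i(t)=x_i^k-(t-t_k)\big[f_i(x_i^k,s_i^k)+\varsigma_i^k\big]+M_i(t)-M_i(t_k).$$
Let $\sigma$ be the first $k$ with $\|x^k\|>\sqrt k$. Put $w^k=v^k-\bar v^k\mathbf 1$ and $b_k=\mathbb E[|w^k|^2;k\le\sigma]$.

For $n\beta_k\le1$ we have $(I-\beta_k\mathcal L^k)^2\preceq I-\beta_k\mathcal L^k$. The tracking error $s^k-\bar s^k\mathbf 1=(I-\beta_k\mathcal L^k)w^k$ therefore has conditional second moment at most $(1-\lambda\beta_k)|w^k|^2$. Since $f_i$ grows at most linearly,
$$\mathbb E\Big[\sup_{[t_k,t_{k+1}]}|x(t)-x^k|^2;\,k<\sigma\Big]\le K(k^{-1}+k^{-2}b_k).$$
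For large $k_0$, the update of $v$ and Young's inequality give $b_{k+1}\le(1-\lambda\beta_k/4)b_k+K/(k\beta_k)$. By induction,
$$b_k\le Kk^{2\tau_\beta-1}+K\prod_{j=k_0}^{k-1}(1-\lambda\beta_j/4).$$
Thus $\sum_{k\ge k_0}\alpha_k\sqrt{b_k}\le Kk_0^{\tau_\beta-1/2}+K\alpha_{k_0}/\beta_{k_0}\to0$.

The path $x(\cdot)$ is a $(\theta,M+P)$-solution, where $P$ collects the discretization, tracking and gradient errors. By the estimates above and Doob's inequality,
$$\mathbb E\sup_{t\le t_\sigma}\|P(t)\|\le K\sum_{k\ge k_0}\alpha_k\big(k^{-1/2}+\sqrt{b_k}\big)+K\Big(\sum_{k\ge k_0}\alpha_k^2\Big)^{1/2}\to0 .$$
So (3) gives the claim for $k\le\sigma$. By the fourth moment in Lemma 2(i), the probability that $Q(t_k)>\sqrt k-1$ for some $k\ge k_0$ is at most $K/k_0$. Outside these exceptional events, $\sigma=\infty$. ∎

### B. Concentration of the Signal

From now on,
$$\omega=\Big(\frac{40Ac}{\ell n}\Big)^{1/3},\qquad J=\Big[T-\frac{T}{\log T},\,T\Big],$$
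and we suppose $\omega\le1/2$.

In Lemmas 4–6 we condition on $W$ up to time $T/2$, on the event that $\|X^\theta(T/2)\|\le R$ for all $|\theta|\le2$. This event has probability tending to one. Each $o(1)$ refers to $T\to\infty$ with the game fixed, and is uniform in the conditioning, in $\theta$ and in $t\in J$.

Let $m(\theta)$ be the smallest conditional median of $S^\theta(T)$. It is nondecreasing on $[-2,2]$, and $|m|\le2R$ for large $T$ by Lemma 2.

**Lemma 4.** Fix $\eta\in(0,1/2]$. For each $t\in J$ there is a family $(\hat X^\theta)_\theta$, distributed as $(X^\theta(T))_\theta$, such that with probability $1-o(1)$,
$$\hat X^{\theta-\eta}-\eta\mathbf 1\le X^\theta(t)\le\hat X^{\theta+\eta}+\eta\mathbf 1\quad\text{for all }|\theta|\le3/2 .$$

*Proof.* Let $\varphi(s)=T/2+\nu(s-T/2)$, with $\nu$ chosen so that $\varphi(T)=t$. Then $0\le1-\nu\le2/\log T$, and $\hat W=\nu^{-1/2}(W\circ\varphi-W(T/2))$ is a Brownian motion. Put $\hat M=\int\sqrt{2\epsilon}\,d\hat W$. Let $\hat X^\theta$ be the value at time $T$ of the $(\theta,\hat M)$-solution starting from $X^\theta(T/2)$.

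The path $Z=X^\theta\circ\varphi$ is a $(\theta,\hat M+P)$-solution with
$$P_i=(1-\nu)\int f_i(Z_i,\bar Z+\theta)\,ds+\int\big(\sqrt{2\nu\,\epsilon\circ\varphi}-\sqrt{2\epsilon}\big)\,d\hat W_i .$$
By Lemma 2(iii), with probability $1-o(1)$ the first term has increments $o(1)$ on all unit intervals. The second integrand is $o((\log T)^{-1/2})$. Hence the oscillation of the second term on a unit interval exceeds a fixed positive number with probability $o(T^{-2})$. A union bound and (3) finish the proof. ∎

**Lemma 5.** For large $T$, all $|\theta|\le1$ and all $t\in J$,
$$\mathbb P\big(S^\theta(t)\notin[m(\theta-2\omega),\,m(\theta+2\omega)]\big)\le T^{-4}.$$

*Proof.* Let $E$ be the closed set of Brownian increments on $[T/2,T]$ for which $S^{\theta+\omega}(t)\le m(\theta+2\omega)$. By Lemma 4 with $\eta=\omega$, it has probability at least $1/4$.

Apply Lemma 7 of the Appendix with radius $1+3\sqrt{\log T}$. Outside an event of probability $T^{-9/2}$, we can write $W-W(T/2)=W'+h$ with $W'\in E$, where $u=\sqrt{2\epsilon}\,\dot h$ satisfies
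$$\int|u|^2\le2\epsilon(T/2)\big(1+3\sqrt{\log T}\big)^2\le19c .$$

Let $Y$ be the solution with bias $\theta+\omega$ driven by $W'$ and starting from $X^{\theta+\omega}(T/2)$. We apply Lemma 1 to $X^\theta$ and $Y$ with $P=\int u$. Since $u_i-\ell\omega/4\le u_i^2/(\ell\omega)$,
$$\bar e\le\frac{19c}{n\ell\omega}<\frac{\omega^2}{2A}.$$
Therefore $S^\theta(t)\le\bar Y(t)+\theta+\omega\le m(\theta+2\omega)$. The lower bound is symmetric. ∎

### C. Global Optimality of the Responses

Suppose now that $c\ge H+\kappa$ with $\kappa>0$. Constants $C$ depend only on $\ell,L,c,\kappa$. Put
$$d(\theta)=\omega+m(\theta+2\omega)-m(\theta-2\omega).$$

**Lemma 6.** For $|\theta|\le1$,
$$\frac1{|J|}\int_J\mathbb E\big[\rho_\theta(X^\theta(t))\wedge1\big]\,dt\le C\,d(\theta)+o(1).$$

*Proof.* Let $\delta=Ld(\theta)\ge L\omega$. We may assume $3R\delta\le\kappa/2$, since otherwise the claim holds by the choice of $C$. Fix $i$, and write $Z=X_i^\theta$, $V=V_i(\cdot,m(\theta))$ and $\epsilon_T=\epsilon(T)$. Then
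$$dZ=(u-V'(Z))\,dt+dM_i,\qquad|u|\le L|S^\theta-m(\theta)|.$$
At each $t\in J$, the variable $u$ has bounded second moment. By Lemma 5, $|u|\le\delta-L\omega$ with probability at least $1-T^{-4}$.

Let $z^*\in[-2R,2R]$ minimize $V$, and let $\psi$ be the indicator of $\{w\in[z^*,R]:V(w)\ge4R\delta\}$. Define
$$q(x)=\frac1{\epsilon_T}\int_x^\infty\psi(w)\exp\frac{V(x)-V(w)+\delta(w-x)}{\epsilon_T}\,dw\qquad(x\ge z^*),$$
and $q(x)=q(z^*)(1+x-z^*)_+$ for $x<z^*$. This function is Lipschitz, with support of length at most $3R+1$. By the definition of $H$, $V(x)-V(w)\le H$ for $z^*\le x\le w$. Hence
$$q(z^*)\le\frac{3R}{\epsilon_T}e^{-R\delta/\epsilon_T}=o(1),\qquad\sup q\le\frac{3R}{\epsilon_T}e^{(H+\kappa/2)/\epsilon_T}\le T^{1-\kappa/(2c)+o(1)}.\tag{4}$$

Let $\Phi$ be a primitive of $q$. By the Itô–Tanaka and occupation formulas, $\Phi(Z)$ has drift $\epsilon(t)q'+(u-V')q$.

To the right of $z^*$, we have $\epsilon_Tq'=(V'-\delta)q-\psi$ almost everywhere. Moreover, $1\le\epsilon(t)/\epsilon_T\le1+o(1)$, and $V'$ is bounded on the support of $q$. For large $T$, the drift there is thus at most
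$$-\psi+(u-\delta+L\omega)_+\,q .$$
By Cauchy–Schwarz, the last term has expectation $O(T^{-2}\sup q)=o(1)$. To the left of $z^*$, the drift is at most $q(z^*)(C+|u|)$, which also has expectation $o(1)$. Integrating over $J$ and using (4),
$$\frac1{|J|}\int_J\mathbb E\psi(Z(t))\,dt\le\frac{(3R+1)\sup q}{|J|}+o(1)=o(1).$$

Repeat the argument on the other side of $z^*$, sum over the $n$ agents, and use Lemma 2(ii). Outside a set of time-averaged probability $o(1)$, we obtain $\|X^\theta\|\le R$ and $V_i(X_i^\theta,m(\theta))<4R\delta$ for every $i$. By Lemma 5, we may also assume $|S^\theta-m(\theta)|\le d(\theta)$. The Lipschitz bound on $V_i$ then gives $\rho_\theta(X^\theta)\le Cd(\theta)$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $c\ge H+\kappa$ with $\kappa>0$, and let $\theta$ be uniform on $[-a,a]$, $0<a\le1$. There is $C=C(\ell,L,c,\kappa)$ such that, for every $x^0$ and all sufficiently large $k_0$,
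$$\limsup_{k\to\infty}\mathbb E\big[r_\theta(x^k)\wedge1\big]\le\frac{C}{a\,n^{1/3}},\qquad\limsup_{k\to\infty}\mathbb E\big[r(x^k)\wedge1\big]\le C\Big(a+\frac1{a\,n^{1/3}}\Big).$$
In particular, $a=n^{-1/6}$ gives the bound $2Cn^{-1/6}$ in the original game. The required $k_0$ may depend on all the data, including $n$.

*Proof.* If $\omega>1/2$, the bounds hold by the choice of $C$. Otherwise we use the following fact. For nondecreasing $F:[-2,2]\to[-2R,2R]$ and $0<\eta\le1$,
$$\frac1{2a}\int_{-a}^a\big[F(\theta+\eta)-F(\theta-\eta)\big]\,d\theta\le\frac{4R\eta}{a}.\tag{5}$$
With $F=m$, this shows that the average of $d(\theta)$ is at most $C\omega/a$.

We next pass from the time average in Lemma 6 to time $T$. With probability $1-o(1)$, both $X^\theta(t)$ and $\hat X^\theta$ lie in the box of Lemma 4, and both families are bounded by $R$. By (5) applied to each coordinate of $\hat X^\theta$, the $\theta$-average of $\|X^\theta(t)-\hat X^\theta\|$ is then at most $\eta+4Rn\eta/a$. Since $\eta$ is arbitrary and $\rho_\theta$ is Lipschitz, removing the conditioning gives
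$$\limsup_{T\to\infty}\mathbb E\big[\rho_\theta(X^\theta(T))\wedge1\big]\le C\omega/a,\tag{6}$$
where the expectation now includes $\theta$.

Because $W$ is independent of $\theta$, Lemma 3 and (5) give in the same way
$$\limsup_{k\to\infty}\mathbb E\big[\|x^k-X^\theta(t_k)\|\wedge1\big]\le\eta+4Rn\eta/a+p(k_0),$$
where $p(k_0)\to0$ is the failure probability in Lemma 3. Choose $\eta$, and then $k_0$, so that the right side is at most $1/n$. The theorem follows from (6), (2) and Lemma 2(ii). ∎

## V. Examples

We now show that neither the bias nor the threshold $H$ is an artifact of the proof. It suffices to specify smooth functions $f_i$, because the costs $g_i(x,y)=\int_0^xf_i\big(u,y+\frac{u-x}{n}\big)\,du$ produce them.

### A. Failure of the Exact Tracker

In this example, fluctuations of the aggregate empty the better well of one agent and leave its worse well intact. The mechanism resembles Landauer's blowtorch [14].

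**Theorem 2.** There are absolute constants $\ell,L$ and, for every $n\ge5\cdot10^6$, a game satisfying Assumption 2 such that, for $\theta=0$, every $c>H$ and every $x^0$,
$$\lim_{k_0\to\infty}\liminf_{k\to\infty}\mathbb P\big(r(x^k)\ge1\big)=1 .$$

*Proof.* Let $K=10^5$ and $\mu=K/n\le0.02$. Choose smooth functions as follows:

- $\phi$ is odd and $\frac12\le\phi'\le1-\mu$, with $\phi'=1-\mu$ on $[-1,1]$ and $\phi'=\frac12$ outside $[-2,2]$;
- $\chi$ is supported in $[1,3]$, with $0\le\chi\le4$ and $\int\chi=6$;
- $\zeta$ is nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$.

With $\chi$ and $\zeta$ independent of $n$, set
$$f_i(x,y)=x-\phi(y)-\mathbf 1_{\{i=1\}}\chi(x)\zeta(Ky).$$
Assumption 2 holds with $\ell=1/2$ and an absolute $L$. Evaluating $V_1(\cdot,0)$ at $0,1,3$ shows that $H\ge1/2$.

Fix $|\theta|\le1/(2n)$ and write $X=X^\theta$, $S=S^\theta$. Let $I$ be the window ending at $T$ of length $e^{0.001/\epsilon(T)}=o(T)$. Start the processes
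$$dG=-\mu G\,dt+d\bar M,\qquad dG_1=-G_1\,dt+dM_1$$
from zero at the beginning of $I$. All statements below hold with probability $1-o(1)$.

By (7), $|G|\le0.001$ and $|G_1|\le0.05$ throughout $I$. Put $D=S-G$, $U=X_1-G_1$, $\Psi(y)=y-\phi(y)$ and $h=\chi(X_1)\zeta(KS)\in[0,4]$. Then
$$\dot D=-[\Psi(G+D)-\Psi(G)]+\theta+h/n,\qquad\dot U=-U+\phi(S)+h .$$
We have $\Psi'\ge\mu$, and the initial values are bounded by Lemma 2. So on the second half of $I$,
$$-0.6/K\le D\le5/K,\qquad|S|\le0.002,\qquad|U|\le5 .$$

Cut this half into blocks of length $\log T$, and condition on the past at the start of a block, with $|G|\le1$ there. Five time units before the block ends, $G$ is Gaussian with mean $o(1)$ and variance $(1+o(1))\epsilon(T)/K$. It is thus below $-8/K$ with probability $e^{-(32/K+o(1))/\epsilon(T)}$. Since $8e^{-5\mu}>7$, it then stays below $-7/K$ for the remaining five units with probability $1-o(1)$. As $32/K<0.001$, this happens in at least one block.

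During those five units $KS\le-2$, so $h=0$ and $|U|$ falls below $0.1$. Afterwards $h$ vanishes as long as $X_1<1$, so $|U|\le0.1$ persists. Hence $|X_1(T)|\le0.15$. Also $S(T)\ge-1/K$, because $G(T)\to0$ in probability.

Lemma 3 with $\eta=1/(2n)$ now gives $|x_1^k|\le1$ and $\bar x^k\ge-1/K$, with the probability stated in the theorem. By (1), agent 1 then gains at least $6-9/2-4/K>1$ by moving to $3$. ∎

### B. Sharpness of the Cooling Threshold

**Theorem 3.** Fix $0<c<1/2$ and $\delta\in(0,1)$. There are $\ell,L$ and, for all large $n$, a game satisfying Assumption 2 with $H\le1/2+2\delta$ such that, for $x^0=0$ and uniformly in $|\theta|\le n^{-1/6}$,
$$\lim_{k_0\to\infty}\mathbb P\big(r(x^k)\ge\delta/4\text{ for all }k\ge k_0\big)=1 .$$
Thus $H$ cannot be replaced in Theorem 1 by any smaller multiple of $H$.

*Proof.* Let $f_i(x,y)=x-y/2-\mathbf 1_{\{i=1\}}\chi(x)$, where $\chi\ge0$ is smooth, is supported in $[1,1+\delta]$ and has integral $1/2+2\delta$. If $x\le w\le z$ and $V_1(w,y)>V_1(x,y)$, then $w>y/2$, and so $V_1(w,y)-V_1(z,y)\le\int\chi$. The other $V_i$ are convex in their first argument. This proves the bound on $H$.

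Define $G$ and $G_1$ as above, but with $\mu=1/2$ and starting at $t_{k_0}$. Fix $b\in(\sqrt{2c},1)$. By (7), with probability tending to one as $k_0\to\infty$, we have $|G_1|\le b$ and $|G|\le n^{-1/6}$ forever.

For biases $|\theta|\le2n^{-1/6}$, the process $D=S-G$ solves $\dot D=-D/2+\theta+\chi(X_1)/n$. Hence $\sup|S|=O(n^{-1/6})$. Until $X_1$ reaches $1$, we have $|X_1-G_1|\le\sup|S|/2$. For large $n$ it follows that $|X_1|\le b+O(n^{-1/6})$ forever.

Lemma 3 with $\eta=n^{-1/6}$ gives $|x_1^k|\le1$ and $\bar x^k=O(n^{-1/6})$ for all $k$. By (1), moving to $1+\delta$ gains agent 1 at least
$$\tfrac12+2\delta-\tfrac12(1+\delta)^2-O(n^{-1/6})\ge\delta/4 .\qquad∎$$

## VI. Conclusion

In large scalar aggregative games with strategic complements, distributed annealing leads all agents to approximate global best responses without a potential. A small random bias in the tracker and the cooling constant of a single agent suffice, and neither requirement can be dropped. We do not claim that the exponent $1/6$ is optimal. Vector decisions and strategic substitutes remain open.

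## Appendix: Gaussian Estimates

**Lemma 7** (Borell [12]). Let $W$ be an $n$-dimensional Brownian motion on a compact interval, starting from zero. Let $E$ be a closed set of paths with $\mathbb P(W\in E)\ge1/4$, and let $\varrho\ge1$. With probability at least $1-e^{-(\varrho-1)^2/2}$, one can write $W=W'+h$ with $W'\in E$, $h$ absolutely continuous and $\int|\dot h|^2\le\varrho^2$.

We also use the Borell–TIS inequality [12]. If a continuous centered Gaussian process on a compact interval has variance at most $v$, then $\mathbb P(\sup G>\mathbb E\sup G+b)\le e^{-b^2/(2v)}$.

Let $B$ be a scalar Brownian motion, and let $dG=-\mu G\,dt+\sqrt{2\epsilon}\,dB$ start from zero. On $[t,t+1]$, its variance is at most $(1+o(1))\epsilon(t)/\mu$ and its expected supremum tends to zero. Hence, for fixed $\mu,b>0$ and uniformly in the starting time and in $k_0$,
$$\mathbb P\Big(\sup_{[t,t+1]}|G|>b\Big)\le t^{-\mu b^2/(2c)+o(1)}\qquad(t\to\infty).\tag{7}$$
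For a process driven by $\bar M$, this applies to $\sqrt n\,G$.
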